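# Exponential Lower Bounds for Equivariant Realizations of Maximally Expressive Hypergraph Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximally expressive equivariant linear layer of Kim, Oh, Cho and Hong has a separate weight for every overlap size between hyperedges. We ask whether it can be evaluated on sparse hypergraphs at about the cost of message passing. The answer is no for realizations whose connections respect the symmetries of the hypergraph and do not depend on its features. On explicit $K$-uniform hypergraphs with $2^{O(K^2)}$ hyperedges, a generic layer needs $\binom{K}{\lfloor K/2\rfloor}$ connections per hyperedge, whereas message passing through nodes uses $K$. This holds at any depth, both for message passing of unlimited width and for circuits of arbitrary continuous scalar gates. In these models we determine the worst-case cost of every choice of weights within a factor $O(\sqrt K)$, and within a constant factor on hypergraphs with $K$ labelled parts. For $K\ge4$, all layers that cost less than $\binom K2$ per hyperedge lie in a four-dimensional space of familiar operators. Finally, with no symmetry assumption, we show that inclusion–exclusion is worst-case optimal among circuits with one hidden layer, up to $1+o(1)$ wires per hyperedge.

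## 1 Introduction

Hypergraphs describe relations that involve several entities at once. Most neural networks for them exchange messages between hyperedges and their nodes [7]. This is cheap, since a hyperedge with $K$ nodes needs only $K$ connections.

Kim et al. [13] identified all the equivariant linear maps that such networks could use. Between hyperedges of given orders, the most general map has one weight for each possible number of shared nodes. Their Equivariant Hypergraph Neural Network (EHNN) generates these weights with a hypernetwork, and they report realizations that cost two to three times as much as message passing. Their synthetic and semi-supervised models, however, alternate between nodes and hyperedges, where every overlap is $0$ or $1$. For maps between large hyperedges, the standard methods inspect either all intersecting pairs or all $2^K$ subsets of each hyperedge. This leaves open whether a better arrangement of virtual nodes, or greater depth, could make the whole layer cheap.

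We show that no equivariant, feature-independent arrangement can do so in the worst case. Write the weight of overlap $\mathcal I$ as $w(\mathcal I)=\sum_j c_j\binom{\mathcal I}{j}$. Each nonzero coefficient $c_t$ with $0<t<K$ forces $\binom Kt$ connections per hyperedge on some $K$-uniform hypergraph. We prove this for message passing of any depth and width on any equivariant auxiliary graph (Theorem 1), and for any equivariantly wired circuit of continuous scalar gates (Theorem 2). The circuit bound extends to layers between different orders (Theorem 3). For circuits with one hidden layer, we remove the symmetry assumption and obtain the exact leading term (Theorem 4).

The equivariant bounds are tight within $O(\sqrt K)$, so they classify the layers by cost. Below $\binom K2$ connections per hyperedge, only four of the $K+1$ degrees of freedom remain: global pooling, message passing through nodes, adjacency across a shared facet, and the identity.

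## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$. Unless stated otherwise, $H=(V,E)$ is a $K$-uniform hypergraph with $m=|E|$ hyperedges and features $\mathbf X\in\mathbb R^E$. A *face* is a subset of a hyperedge. We use one channel, since a lower bound for it applies to every pair of channels of a wider layer.

**Overlap Layers.** By Proposition 1 of [13], the maximally expressive equivariant linear layer, without its bias and evaluated on $E$, is
$$
(M_w\mathbf X)_e=\sum_{e'\in E}w(|e\cap e'|)\,\mathbf X_{e'}. \tag{1}
$$
The *profile* $w:\{0,\dots,K\}\to\mathbb R$ is arbitrary. In the notation of [13], $w(0)=K!\,w_0$ and $w(\mathcal I)=K!\,(w_0+w_{\mathcal I})$ for $\mathcal I\ge1$.

**Newton Coefficients.** Let $c_j=\sum_{i\le j}(-1)^{j-i}\binom ji w(i)$. Binomial inversion gives $w(\mathcal I)=\sum_jc_j\binom{\mathcal I}j$, and hence
$$
(M_w\mathbf X)_e=\sum_{F\subseteq e}c_{|F|}\sum_{e'\supseteq F}\mathbf X_{e'}. \tag{2}
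$$
The term $F=e$ is a multiple of the identity. For the other terms we define
$$
J=\{0\le j<K:c_j\neq0\},\qquad A(w)=\sum_{j\in J}\binom Kj,\qquad B(w)=\max_{j\in J}\binom Kj ,
$$
and we assume that $J$ is nonempty.

**Algorithms.** Eq. (1) is a linear combination of the *intersection transforms* of Björklund et al. [4]. They evaluate these through Eq. (2), in time proportional to the number of faces up to polynomial factors. Kaski et al. [12] give subtraction-free circuits for complete set families. Depth-two circuits for the disjointness matrix and other Kronecker powers of a fixed matrix are studied in [1,20]. Our Theorem 4 concerns the opposite regime, in which $K$ is fixed and the node set grows. Veličković [17] and Jogl et al. [11] express higher-order networks as message passing on a transformed graph. Theorem 1 bounds the size of every equivariant, feature-independent transformation for Eq. (1).

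**Lower Bounds under Symmetry.** Message passing on a given graph is limited by colour refinement [14,19]. Anderson and Dawar [2] and Dawar and Wilsenach [8] analyse symmetric circuits through the stabilizers of their gates, and we adopt that viewpoint. Bhattacharyya [3] applies it to neural networks and proves parameter lower bounds for set networks of finite precision. We know of no earlier lower bound for Eq. (1), in the models below, whose cost per hyperedge is exponential in $K$.

**Challenges.** The obvious symmetric examples are easy for deep networks. On complete and complete $K$-partite hypergraphs with many nodes, small faces are so few that their sums can be derived almost for free from those of larger faces. A hard instance needs exponentially many face sums per hyperedge, with no useful intermediate object for a network to build.

## 3 The Cost of Equivariant Hypergraph Layers

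This section defines the two models and states the results. The proofs are in Appendix A.1.

### 3.1 Realizations as Liftings and Wirings

The first model places no limit on the size of a message.

**Definition 1.** A *lifting* of $H$ is a finite directed graph with labelled vertices and arcs. Its vertex set contains $E$, and it does not depend on $\mathbf X$. It is *equivariant* if the permutation of $E$ induced by each automorphism of $H$ extends to a label-preserving automorphism of the graph.

In a *message passing network* on a lifting, each vertex starts with its label, and each $e\in E$ also receives $\mathbf X_e$. In each round, all vertices apply a common, arbitrary function to the following data:

- their own state;
- the multiset of (label, direction, state of the other end) over their incident arcs;
- the multiset of all states in the graph.

The output at $e$ is a function of its final state.

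Any construction that commutes with renaming nodes gives an equivariant lifting. Examples are incidence graphs, line graphs, face posets and graphs on tuples of nodes. Global pooling and unmasked global attention are free in this model.

The second model counts scalar connections, but allows every gate its own function. Thus it permits positional encodings and untied weights.

**Definition 2.** A *wiring* is a finite directed acyclic graph of gates and wires, with a source $\mathrm{in}_e$ and a sink $\mathrm{out}_e$ for each $e\in E$. The other gates are *hidden*. A *circuit* assigns to each non-input gate a continuous real function of its predecessors. The wiring *realizes* $M_w$ if its circuits approximate $M_w$ uniformly on $[-1,1]^E$ to arbitrary precision.

The wiring is *equivariant* if each automorphism $\pi$ of $H$ extends to a graph automorphism with $\mathrm{in}_e\mapsto\mathrm{in}_{\pi e}$ and $\mathrm{out}_e\mapsto\mathrm{out}_{\pi e}$. It has *one round* if each wire goes from an input to a hidden gate, from a hidden gate to an output, or from $\mathrm{in}_e$ to $\mathrm{out}_e$ for some $e$.

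Eq. (2) gives the inclusion–exclusion upper bound, as in [4].

**Proposition 1.** *On every $K$-uniform hypergraph, $M_w$ is computed on an equivariant lifting with $A(w)m$ arcs, and on an equivariant one-round wiring with $(2A(w)+1)m$ wires. Moreover, $A(w)=O(\sqrt K)\,B(w)$.*

A hypergraph is *$K$-partite* if its nodes are divided into $K$ labelled parts and each hyperedge has one node in each part. Here the factor $\sqrt K$ can be removed by covering subsets with chains, an idea also used for data cubes [16].

**Proposition 2.** *On every $K$-partite hypergraph, $M_w$ is computed on a lifting with at most $2B(w)m$ arcs, and on a wiring with at most $(5B(w)+1)m$ wires. Both are equivariant under the automorphisms that preserve each part.*

### 3.2 Lower Bounds for Equivariant Realizations

Fix $1\le t\le K-1$, put $s=\binom Kt$, and let $p>s^2$ be prime. Since $s\ge K\ge2$, we have $p>2s>K$. The hard instance is a Reed–Solomon code interleaved with itself.

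**Definition 3.** Let $C$ be the space of polynomials of degree at most $t$ over $\mathbb F_p$. The $K$-partite hypergraph $H_{K,t,p}$ has node set $[K]\times\mathbb F_p^2$. For each $x=(f,g)\in C^2$ it has the hyperedge $\{(i,f(i),g(i)):i\in[K]\}$.

These hyperedges are distinct because $t<K$, so $m=p^{2t+2}$. Choosing $p\le2s^2$ gives $m=2^{O(K^2)}$, and makes $m$ polynomial in $K$ when $t$ is fixed.

**Theorem 1.** *Suppose $c_t\ne0$, and consider an equivariant lifting of $H_{K,t,p}$ with $\rho m$ arcs, where $\rho<s$.*

1. *There are $\mathbf X,\mathbf X'\in\{0,1\}^E$ and $e\in E$ such that every message passing network has the same output at $e$ on both inputs, although*
$$|(M_w\mathbf X)_e-(M_w\mathbf X')_e|\ge|c_t|\,(s-\rho)\,p(p-1).$$
2. *There are $\mathbf Y,\mathbf Y'\in\{0,1\}^E$ on which every message passing network has the same multiset of final states, although $\mathbf Y^\top M_w\mathbf Y\ne\mathbf Y'^\top M_w\mathbf Y'$.*

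The proof shows that a small lifting can pool features only over cosets of subspaces of $C^2$, and that each subspace costs $m$ arcs. The layer uses $s$ minimal subspaces. We place a signal along those that the lifting omits, and keep every pooled multiset constant.

For $w(\mathcal I)=\binom{\mathcal I}t$, the threshold $sm$ equals the upper bound of Proposition 1 exactly. Part 2 shows that a smaller lifting also loses the power to distinguish whole attributed hypergraphs. Part 1 excludes even coarse approximation.

**Corollary 1.** *Consider the task of averaging binary features over the hyperedges that meet $e$ in exactly $t$ nodes. On an equivariant lifting of $H_{K,t,p}$ with $\rho m$ arcs, every message passing network has worst-case error at least $\frac12\left(1-\frac\rho s\right)\frac p{p+1}$.*

The constant output $1/2$ has error $1/2$. Thus $o(s)$ arcs per hyperedge give asymptotically no worst-case advantage over ignoring the input.

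The same threshold holds when different gates may compute different functions.

**Theorem 2.** *If $c_t\ne0$, every equivariant wiring that realizes $M_w$ on $H_{K,t,p}$ has at least $\binom Ktm$ wires.*

Here the network may know the identity of every gate, so the proof uses dimension. A small wiring has too few pooling gates to carry the rank of an off-diagonal block of $M_w$.

Whenever $B(w)>1$, the worst-case equivariant cost per hyperedge therefore lies between $B(w)$ and $O(\sqrt K)B(w)$ in both models. The remaining profiles cost $O(1)$. Both proofs use only automorphisms that preserve each part, so Proposition 2 is tight within a constant factor.

EHNN also contains layers from order $k$ to order $l\neq k$. These are given by Eq. (1) with $|e'|=k$ and $|e|=l$, and their wirings have inputs and outputs at the respective orders.

**Theorem 3.** *Let $k\ne l$ and $K=\max(k,l)$, and suppose $c_t\ne0$ for some $1\le t\le\min(k,l)$. There is a hypergraph with $m$ hyperedges of order $K$ and fewer than $m$ others on which every equivariant wiring that realizes the layer has at least $\binom Ktm$ wires.*

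### 3.3 Lower Bound without Equivariance

A wiring may break symmetry by sorting, hashing or clustering. With one round of aggregation, this gives essentially no saving in the worst case.

**Theorem 4.** *Fix $K$, $w$ and $\delta>0$. For all sufficiently large $q$, every one-round wiring that realizes $M_w$ on the complete $K$-partite hypergraph with parts of size $q$ has at least $(2A(w)-\delta)m$ wires.*

The proof uses Ramsey theory to find a sub-hypergraph on which the hidden gates are attached to faces. Each term of Eq. (2) then needs its own family of gates.

### 3.4 Comparison to Message Passing Networks

We can now describe how much of the maximal layer fits a given budget.

**Corollary 2.** *Let $0\le r\le K/2-1$ be an integer. Suppose that on every $K$-uniform hypergraph, $M_w$ is realized on an equivariant lifting or wiring with fewer than $\binom K{r+1}$ connections per hyperedge. Then $c_j=0$ for $r<j<K-r$. The profiles with this property form a space of dimension $2r+2$, and for fixed $r$ each costs $O(K^r)$ connections per hyperedge.*

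For $r=1$, this space is spanned by
$$1,\qquad \mathcal I,\qquad \mathbb 1_{\mathcal I=K-1},\qquad \mathbb 1_{\mathcal I=K}.$$
These are global pooling, summation through nodes as in [7], the lower adjacency of simplicial networks [5], and the skip connection. In our models, these existing operators therefore span every equivariant linear map between $K$-uniform hyperedges whose worst-case cost is $o(K^2)$ per hyperedge.

## 4 Examples

Table 1 evaluates the bounds for several profiles. In each row, the worst-case number of arcs per hyperedge in an optimal equivariant lifting lies between $B(w)$ and $A(w)$.

**Table 1.** Cost of overlap profiles at $K=20$.

| Profile $w(\mathcal I)$ | Nonzero $c_j$ with $j<K$ | $B(w)$ | $A(w)$ |
|---|---|---|---|
| $\mathcal I$ | $j=1$ | 20 | 20 |
| $\mathbb 1_{\mathcal I=K-1}$ | $j=K-1$ | 20 | 20 |
| $\binom{\mathcal I}2$ | $j=2$ | 190 | 190 |
| $\mathbb 1_{\mathcal I\ge1}$ or $\mathbb 1_{\mathcal I=1}$ | all $j\ge1$ | 184,756 | 1,048,574 |
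| $\lambda^{\mathcal I}$ with $\lambda\ne1$, or generic | all $j$ | 184,756 | 1,048,575 |

Counting each intersecting hyperedge once is thus exponentially more expensive than counting it once per shared node.

These bounds do not conflict with the efficiency of the node-to-hyperedge and hyperedge-to-node layers of [13], which involve only $c_0$ and $c_1$. A stack of those layers is a message passing network on the incidence graph, which has $Km$ arcs. By Theorem 1, for $K\ge4$ no such stack computes even the profile $\binom{\mathcal I}2$ on all hypergraphs.

## 5 Conclusion

The Newton coefficients of an overlap layer determine the worst-case cost of its equivariant realizations within a factor $O(\sqrt K)$. For generic weights, this cost is exponential in the hyperedge order at every depth. Particular hypergraphs may be much easier. We leave open the factor $O(\sqrt K)$ for hypergraphs that are not $K$-partite, and we prove no bound for wirings that are both deep and non-equivariant.

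## References

1. Alman, J., Li, B.: Kronecker powers, orthogonal vectors, and asymptotic spectra. FOCS (2025)
2. Anderson, M., Dawar, A.: On symmetric circuits and fixed-point logics. Theory Comput. Syst. (2017)
3. Bhattacharyya, D.: The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403 (2026)
4. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: The fast intersection transform with applications to counting paths. arXiv:0809.2489 (2008)
5. Bodnar, C., et al.: Weisfeiler and Lehman go topological: message passing simplicial networks. ICML (2021)
6. de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D.: On the set of divisors of a number. Nieuw Arch. Wiskunde (1951)
7. Chien, E., Pan, C., Peng, J., Milenkovic, O.: You are AllSet: a multiset function framework for hypergraph neural networks. ICLR (2022)
8. Dawar, A., Wilsenach, G.: Symmetric arithmetic circuits. ICALP (2020)
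9. DeVore, R., Howard, R., Micchelli, C.: Optimal nonlinear approximation. Manuscripta Math. (1989)
10. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. (1964)
11. Jogl, F., Thiessen, M., Gärtner, T.: Expressivity-preserving GNN simulation. NeurIPS (2023)
12. Kaski, P., Koivisto, M., Korhonen, J.H.: Fast monotone summation over disjoint sets. arXiv:1208.0554 (2012)
13. Kim, J., Oh, S., Cho, S., Hong, S.: Equivariant hypergraph neural networks. ECCV (2022), arXiv:2208.10428
14. Morris, C., et al.: Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI (2019)
15. Rado, R.: Direct decomposition of partitions. J. London Math. Soc. (1954)
16. Ross, K.A., Srivastava, D.: Fast computation of sparse datacubes. VLDB (1997)
17. Veličković, P.: Message passing all the way up. arXiv:2202.11097 (2022)
18. Wagstaff, E., et al.: Universal approximation of functions on sets. JMLR (2022)
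19. Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural networks? ICLR (2019)
20. Ye, L.: New perspectives on depth-2 linear circuits. arXiv:2612.05835 (2026)

## A Appendix

### A.1 Proofs

#### Proof of Proposition 1 (Section 3.1)

Create a vertex for each face $F$ with $|F|\in J$, label it by $|F|$, and join it to the hyperedges that contain it. This uses $A(w)m$ arcs. Each face sums its incoming features and returns the sum multiplied by $c_{|F|}$. Each hyperedge adds the returned values to $c_K\mathbf X_e$, which gives Eq. (2). The wiring uses two wires per arc and one wire $\mathrm{in}_e\to\mathrm{out}_e$ per hyperedge.

For the last claim, choose $t\le K/2$ with $\binom Kt=B(w)$. Then $A(w)\le2\sum_{j\le t}\binom Kj$. Each ratio $\binom K{t-i}/\binom Kt$ is nondecreasing in $t$. Hence $A(w)/B(w)\le2^{K+1}/\binom K{\lfloor K/2\rfloor}=O(\sqrt K)$. ∎

#### Proof of Proposition 2 (Section 3.1)

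By [6], the subsets of $[K]$ can be partitioned into chains, each having sizes $i,i+1,\dots,K-i$ for some $i$. Delete the sets whose size is outside $J$. Let $t\in J$ be closest to $K/2$. Every remaining nonempty chain contains a $t$-set, so exactly $B(w)$ chains remain.

Fix one chain. Each set $S$ in it partitions $E$ into classes of hyperedges that agree in the parts indexed by $S$, and these partitions are nested. The distinct classes, together with all singletons, form a forest under inclusion. It has $m$ leaves, and every internal vertex has at least two children. So it has fewer than $m$ internal vertices and fewer than $2m$ edges.

For a vertex $L$ of the forest, let $\gamma_L$ be the sum of $c_{|S|}$ over those $S$ in the chain for which $L$ is a class. The chain contributes
$$\sum_{L\ni e}\gamma_Lu_L,\qquad u_L=\sum_{e'\in L}\mathbf X_{e'},$$
to Eq. (2). An upward pass computes the $u_L$. A downward pass computes $v_L=\gamma_Lu_L+v_{\mathrm{parent}(L)}$, omitting the last term at roots.

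For the lifting, identify the leaves of all forests with $E$, direct arcs toward parents, and store the coefficients in the labels. For the wiring, use two wires per forest edge and one per internal vertex, which is fewer than $5m$ per chain. The singleton terms and $c_K\mathbf X_e$ share one wire $\mathrm{in}_e\to\mathrm{out}_e$. Every part-preserving automorphism preserves each forest and its coefficients. ∎

#### Extended Preliminary on $H_{K,t,p}$ (Section 3.2)

We identify $E$ with $C^2$. For a subspace $D\le C$, a *$D$-flat* is a coset $x+D^2$, where $D^2=D\times D$. For $S\subseteq[K]$, let $C_S$ consist of the polynomials in $C$ that vanish on $S$. Eq. (2) becomes
$$
(M_w\mathbf X)_x=\sum_{S\subseteq[K]}c_{|S|}\sum_{y\in x+C_S^2}\mathbf X_y. \tag{3}
$$
The subspaces $C_S$ are of three kinds.

- If $|S|>t$, then $C_S=0$.
- If $|T|=t$, then $C_T$ is spanned by $d_T(z)=\prod_{i\in T}(z-i)$. These $s$ lines are distinct.
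- If $|S|<t$, then $C_S$ contains at least two of the $d_T$, because $t<K$.

The letter $T$ will always denote a $t$-subset of $[K]$.

Let $\Gamma$ be the group of maps $x\mapsto\sigma x+x_0$ of $C^2$, where $x_0\in C^2$ and $\sigma\in\mathrm{SL}_2(\mathbb F_p)$ acts on the pair $(f,g)$. Such a map is induced by the part-preserving node permutation $(i,z)\mapsto(i,\sigma z+x_0(i))$. The group $\Gamma$ is transitive on $E$. Write $P_x$ for the stabilizer of $x$, which has index $m$.

**Lemma 1.** *The group $P_x$ fixes no hyperedge other than $x$ and has no proper subgroup of index less than $p$. Every group $Q$ with $P_x\le Q\le\Gamma$ equals $D^2\rtimes P_x$ for a subspace $D\le C$, and then $Qx=x+D^2$.*

*Proof.* Conjugating by a translation, we may assume that $x=0$ and $P_x=\mathrm{SL}_2(\mathbb F_p)$. As $p$ is odd, the element $-\mathrm{Id}$ fixes only $0$. The group $P_0$ is generated by elementary matrices of order $p$. These act trivially on any set of fewer than $p$ cosets, which proves the claim about the index.

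We have $Q=U\rtimes P_0$, where $U$ is the group of translations in $Q$. It is a $P_0$-invariant additive subgroup of $C^2$, and so an invariant $\mathbb F_p$-subspace. If $(f,g)\in U$, then applying the two elementary matrices and subtracting gives $(g,0),(0,f)\in U$. Repeating this gives $(f,0),(0,g)\in U$. Thus $U=D^2$ with $D=\{f:(f,0)\in U\}$. ∎

Now take an equivariant lifting or wiring, and call its connections arcs in both cases. Let $G$ be the group of all its automorphisms that extend elements of $\Gamma$. The natural homomorphism $G\to\Gamma$ is onto. For a vertex or arc $z$, let $\Gamma_z$ be the image of the stabilizer $G_z$.

Call a vertex $v$ *private*, with *owner* $x$, if $\Gamma_v=P_x$. Call it *shared* if there is no such $x$. Owners are unique by Lemma 1, and the owner map commutes with $G$. The vertex $x$ of a lifting and the gates $\mathrm{in}_x,\mathrm{out}_x$ of a wiring are private with owner $x$. An arc is *mixed* if one end is private and the other is shared. Its owner is the owner of its private end.

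**Lemma 2.** *Suppose there are fewer than $pm$ arcs.*

1. *Adjacent private vertices have the same owner.*
2. *The size of every $G$-orbit $O$ of mixed arcs is a multiple of $m$.*
3. *For each such $O$ there is a nonzero subspace $D_O\le C$ with the following property. At every shared vertex incident with $O$, the owners of the incident $O$-arcs run through a $D_O$-flat, each equally often.*

*Proof.* Let $\alpha$ be an arc with a private end owned by $x$, and let $u$ be its other end. Arcs are directed, so $G_\alpha$ fixes both ends and $\Gamma_\alpha\le P_x\cap\Gamma_u$. By the orbit–stabilizer theorem,
$$m\,[P_x:\Gamma_\alpha]=[\Gamma:\Gamma_\alpha]\le[G:G_\alpha]<pm.$$
Lemma 1 gives $\Gamma_\alpha=P_x$, and therefore $\Gamma_u=D^2\rtimes P_x$ for some $D$. If $u$ is private with owner $y$, then $P_x$ fixes $y$, so $y=x$. This proves part 1. If $u$ is shared, then $D\ne0$.

An equivariant map onto a transitive set has fibres of equal size. Applied to the owner map $O\to E$, this proves part 2.

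For part 3, take $\alpha\in O$. The $O$-arcs at $u$ form a single $G_u$-orbit, since an automorphism between two of them fixes their shared end. The owner map sends this orbit equivariantly onto $\Gamma_ux=x+D^2$, again with equal fibres. Finally, $\Gamma$ maps $D$-flats to $D$-flats, so the same $D$ serves all of $O$. ∎

#### Proof of Theorem 1 and Corollary 1 (Section 3.2)

Lemma 2 applies because $\rho<s<p$. Let $\mathcal D$ be the set of subspaces $D_O$. By part 2 of the lemma, $|\mathcal D|\le\rho$. Call a binary input *balanced* if its mean is $1/p$ on $E$ and on every $D$-flat with $D\in\mathcal D$.

*Balanced inputs look alike.* The *type* of a vertex is its $G$-orbit together with, for a private vertex, the input bit of its owner. We claim that in each round the state is a function of the type, and that this function is the same for all balanced inputs.

This holds initially. For the inductive step, fix a vertex $v$, an orbit of arcs and a direction. The number of such arcs at $v$, their label and the orbit of their other ends depend only on the orbit of $v$. There are three cases for the types of these ends.

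- If the ends are shared, their orbit is their type.
- If the ends and $v$ are private, they carry the bit of $v$, by Lemma 2(1).
- If the ends are private and $v$ is shared, exactly a fraction $1/p$ carry bit $1$, by Lemma 2(3).

In every orbit of private vertices the owners are equidistributed over $E$, so a fraction $1/p$ carry bit $1$. The global multiset of types is therefore fixed as well. This proves the claim.

*Choice of functionals.* Call $T$ *missing* if $C_T\notin\mathcal D$. At least $s-\rho$ sets are missing. For each missing $T$ we choose a linear functional $\xi_T:C\to\mathbb F_p$ that vanishes at $d_T$, at no other $d_{T'}$, and identically on no $D\in\mathcal D$.

To see that it exists, pick a vector in $D\setminus C_T$ for each $D\in\mathcal D$. A uniformly random functional vanishing on $C_T$ vanishes at a given vector outside $C_T$ with probability $1/p$. There are fewer than $2s<p$ vectors to avoid, so some functional avoids them all. The same argument gives a functional $\xi_*$ that vanishes at no $d_T$ and identically on no $D\in\mathcal D$.

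*Part 1.* Let $R$ be the union of the disjoint sets $C_T\setminus\{0\}$ over missing $T$. Put $\eta_f=\xi_T$ if $f\in R\cap C_T$, and $\eta_f=\xi_*$ if $f\notin R$. Define
$$
\mathbf X_{(f,g)}=\mathbb 1[\eta_f(g)=0],\qquad
\mathbf X'_{(f,g)}=\begin{cases}\mathbb 1[\eta_f(g)=1]&\text{if }f\in R,\\ \mathbb 1[\eta_f(g)=0]&\text{if }f\notin R.\end{cases}
$$
Suppose that $D\in\mathcal D$, or that $D=C_S$ with $|S|<t$; the latter includes $D=C$. Every $\eta_f$ is nonzero on $D$. Fixing $f$ and varying $g$ shows that both inputs have mean $1/p$ on every $D$-flat. In particular, both are balanced. Both equal $1$ at $e=(0,0)$, so every network has the same output there.

Now compare the terms of Eq. (3) at $e$. Those with $|S|>t$ agree because $\mathbf X_e=\mathbf X'_e$. Those with $|S|<t$ agree by the preceding paragraph. If $T$ is not missing, the inputs coincide on $C_T^2$. If $T$ is missing, they coincide at the points of $C_T^2$ with $f=0$, while $\mathbf X=1$ and $\mathbf X'=0$ at its other $p(p-1)$ points. Each missing set therefore contributes exactly $c_t\,p(p-1)$ to the difference, which proves part 1.

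*Part 2.* Fix a missing $T$, and put $\mathbf Y_{(f,g)}=\mathbb 1[\xi_T(g)=0]$ and $\mathbf Y'_{(f,g)}=\mathbb 1[\xi_*(g)=0]$. Both are balanced, so they produce the same multiset of states.

Evaluate Eq. (3) for each input at any point of its support. For both inputs, the inner sum is $1$ if $|S|>t$, and is $|C_S|^2/p$ if $|S|\le t$ and $S\ne T$. For $S=T$, it is $p^2$ for $\mathbf Y$ and $p$ for $\mathbf Y'$. Each support has $m/p$ points, so the two quadratic forms differ by $c_t\,m(p-1)\ne0$.

*Corollary 1.* We may assume $\rho<s$. The profile $\mathbb 1_{\mathcal I=t}$ has $c_t=1$. A hyperedge $y$ meets $x$ in exactly $t$ nodes precisely when $y-x\in C_T^2\setminus\{0\}$ for some $T$, so there are $s(p^2-1)$ such hyperedges. By part 1, the two averages at $e$ differ by at least $(1-\rho/s)\,p/(p+1)$. A common output misses one of them by at least half of this. ∎

#### Proof of Theorem 2 (Section 3.2)

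We first record a standard use of the Borsuk–Ulam theorem; compare [9,18]. Write $M[Z',Z]$ for the submatrix of $M$ with rows $Z'$ and columns $Z$.

**Lemma 3.** *Suppose a wiring realizes $M$, and a set $\Delta$ of gates meets every directed path from an input in $Z$ to an output in $Z'$. Then $|\Delta|\ge\operatorname{rank}M[Z',Z]$.*

*Proof.* Let $r$ be the rank, and suppose $|\Delta|<r$. Choose an $r$-dimensional space of inputs supported on $Z$ on which $M[Z',Z]$ is injective. Let $\Sigma$ be its unit sphere in the maximum norm.

For any circuit, the values on $\Delta$ define a continuous map $\Sigma\to\mathbb R^{|\Delta|}$. By the Borsuk–Ulam theorem, this map agrees at some pair $\pm\mathbf X$. The outputs in $Z'$ then agree too. So the error is at least $\min_{\mathbf X\in\Sigma}\|M[Z',Z]\mathbf X\|_\infty$. This number is positive and independent of the circuit, a contradiction. ∎

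Suppose now that an equivariant wiring with fewer than $sm$ wires realizes $M_w$.

*A small cut.* Let $\Delta$ be the set of shared gates that receive a wire from a private gate. By Lemma 2(2), the number of such wires is a multiple of $m$, and hence at most $(s-1)m$. By Lemma 2(3), each gate of $\Delta$ receives at least $p^2$ of them. Therefore
$$|\Delta|\le(s-1)p^{2t}. \tag{4}$$
By Lemma 2(1), every path from $\mathrm{in}_x$ to $\mathrm{out}_y$ with $x\neq y$ meets $\Delta$.

*A block of larger rank.* Since $s<p$, some functional on $C$ vanishes at no $d_T$. Let $N$ be its kernel. Then $|N|=p^t$ and $N\cap C_T=0$ for every $T$. Put $Z=N\times C$ and $Z'=E\setminus Z$.

Let $\Xi$ be the set of functionals that vanish at exactly one $d_T$. For each $T$, there are $p^t$ functionals vanishing at $d_T$, and at most $(s-1)p^{t-1}$ of these vanish at another $d_{T'}$. As $p>s(s-1)$,
$$|\Xi|\ge s\,p^{t-1}(p-s+1)>(s-1)p^t.$$

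We may compute the rank over $\mathbb C$. Let $\omega$ be a primitive $p$-th root of unity. For $a\in N$ and $\xi\in\Xi$, define a vector supported on $Z$ by
$$\mathbf X^{a,\xi}_{(f,g)}=\mathbb 1[f=a]\,\omega^{\xi(g)}.$$
Let $T$ be the set with $\xi(d_T)=0$, and evaluate Eq. (3) at $(f,g)\in Z'$. Terms with $|S|>t$ vanish because $f\ne a$. Terms with $|S|\le t$ and $S\ne T$ vanish because $\xi$ is nonzero on $C_S$. What remains is
$$(M_w\mathbf X^{a,\xi})_{(f,g)}=c_t\,p\,\mathbb 1[f\in a+C_T]\,\omega^{\xi(g)}. \tag{5}$$

Distinct $\xi$ give linearly independent characters in $g$. For a fixed $\xi$, the sets $(a+C_T)\setminus N$ with $a\in N$ are nonempty and disjoint. The vectors in Eq. (5) are therefore independent on $Z'$, and
$$\operatorname{rank}M_w[Z',Z]\ge|N|\,|\Xi|>(s-1)p^{2t}.$$
This contradicts Eq. (4) and Lemma 3. ∎

#### Proof of Theorem 3 (Section 3.2)

Start with $H_{K,t,p}$ and a set $F_0$ of $\min(k,l)-t$ new nodes. Add the hyperedge $F\cup F_0$ for each face $F$ of size $t$. There are $sp^{2t}<m$ new hyperedges. The group $\Gamma$ acts on the resulting hypergraph, fixing $F_0$. Lemma 2 holds with the same proof, with owners among the original hyperedges. The gates of the new hyperedges are shared, since their groups $\Gamma_v$ contain nontrivial translations.

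Suppose there are fewer than $sm$ wires, and first let $k=K$. Inputs are private and outputs are shared. So every input–output path meets the set $\Delta$ defined above, which satisfies Eq. (4).

Consider the output at the new hyperedge formed from the face of $x$ in the parts $T'$. It is given by Eq. (3) with the outer sum restricted to $S\subseteq T'$. On the input $\mathbf X^{a,\xi}$ it vanishes unless $\xi(d_{T'})=0$, in which case it is given by Eq. (5). As before, these images are independent. The rank thus exceeds $(s-1)p^{2t}$, contradicting Lemma 3.

If $l=K$, take instead the shared gates that send a wire to a private gate. They meet every input–output path and satisfy Eq. (4) by the same count. The matrix of the layer is the transpose of the previous one, so the same contradiction follows. ∎

#### Proof of Theorem 4 (Section 3.3)

Identify $E$ with $[q]^K$. A *box of side $b$* is a product of $K$ sets of size $b$. We use two classical theorems. Each holds for fixed $K$, $b$ and $\theta>0$, and all sufficiently large $q$.

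- (Erdős [10]) Every subset of $[q]^K$ of density at least $\theta$ contains a box of side $b$.
- (Rado [15]) For every map $h$ on $[q]^K$, with any range, there are a box of side $b$ and a set $S\subseteq[K]$ such that, within the box, $h(x)=h(y)$ if and only if $x_S=y_S$.

Write $A=A(w)$, and suppose that fewer than $(2A-\delta)m$ wires suffice. The *degree* of $x$ is the number of wires from $\mathrm{in}_x$ to hidden gates plus the number from hidden gates to $\mathrm{out}_x$. At least a fraction $\delta/(2A)$ of the hyperedges have degree at most $2A-1$.

Colour the hidden gates independently and uniformly with $2A$ colours. For each such $x$, the gates attached to it have distinct colours with probability at least $(2A)!/(2A)^{2A}$. Fix a colouring for which at least this proportion have distinct colours. Classify these $x$ by the set of colours to which $\mathrm{in}_x$ sends and the set from which $\mathrm{out}_x$ receives. The largest class has density bounded below independently of $q$. For each colour $i$ used by this class, let $h_i(x)$ be the unique gate of that colour attached to $x$.

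Apply Erdős's theorem to the class, and then Rado's theorem to each $h_i$ in turn. We obtain a box $Q=\prod_jQ_j$ of side $b=2^{K+1}$ inside the class, and sets $S_i$, such that
$$h_i(x)=h_i(y)\iff x_{S_i}=y_{S_i}\qquad(x,y\in Q).$$

Call a colour *two-way* if it is used for both sending and receiving. Each two-way colour contributes $2$ to the degree, so there are at most $A-1$ of them. There are $A$ proper subsets $S$ of $[K]$ with $c_{|S|}\ne0$. Choose one that differs from $S_i$ for every two-way colour $i$.

For each $j\notin S$, choose distinct $a_j,a_j'\in Q_j$, and set
$$Z=\{x\in Q:x_j=a_j\text{ for all }j\notin S\},\qquad Z'=\{y\in Q:y_j=a'_j\text{ for all }j\notin S\}.$$
These sets are disjoint. A path from an input $x\in Z$ to an output $y\in Z'$ therefore uses a gate $h_i(x)=h_i(y)$ of a two-way colour. Since $x$ and $y$ differ everywhere outside $S$, we have $S_i\subseteq S$, and hence $S_i\subsetneq S$. Such an $h_i$ takes at most $b^{|S|-1}$ values on $Z$. Thus at most $A\,b^{|S|-1}$ gates meet all these paths.

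On the other hand, the entries of $M_w[Z',Z]$ are $\sum_{S'\subseteq S}c_{|S'|}\mathbb 1[x_{S'}=y_{S'}]$. The term $S'=S$ has rank $b^{|S|}$, and every other term has rank at most $b^{|S|-1}$. Since $A<2^K$,
$$\operatorname{rank}M_w[Z',Z]\ge(b-2^K)\,b^{|S|-1}>A\,b^{|S|-1}.$$
This contradicts Lemma 3. ∎

#### Proof of Corollary 2 (Section 3.4)

If $r<j<K-r$, then $1\le j\le K-1$ and $\binom Kj\ge\binom K{r+1}$. Theorem 1 or Theorem 2, applied with $t=j$, forces $c_j=0$. The functions $\binom{\mathcal I}j$ form a basis of the profiles, and $2r+2$ of them remain. Every profile in their span has $A(w)\le2\sum_{j\le r}\binom Kj=O(K^r)$, so Proposition 1 gives the upper bound. ∎
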